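\documentclass[11pt, letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algorithm2e}
\usepackage[margin=1.2in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\slack}{\mathrm{slack}}
\newcommand{\MSMP}{\textsc{Mon-Sub-$k$-MP}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\title{The Exact Query Exponent of Monotone Submodular $k$-Partitioning for Ratios Near $4/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem (\MSMP{}) of splitting an $n$-element set into $k$ non-empty parts so as to minimize $\sum_{i=1}^k f(S_i)$, where $f$ is a non-negative monotone submodular function given by a value oracle. Santiago showed that every constant ratio below $4/3$ takes exponentially many queries, and Chandrasekaran and Wang reached $4/3$ in polynomial time.

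We determine how far Santiago's lower bound can be strengthened for ratios near $4/3$. For an explicit exponent $\Lambda=\Lambda(n,k,\rho)$ and every $\rho\in(1,4/3]$, a randomized $\rho$-approximation needs $\Omega(e^{\Lambda}/n^2)-k$ queries, even for matroid rank functions. Our main result is a matching randomized algorithm: there is a small absolute constant $\epsilon_0>0$ such that time $e^{\Lambda}n^{O(1)}$ suffices for all $\rho\in[4/3-\epsilon_0,4/3]$. In this range the query complexity is therefore known up to polynomial factors, for all $n$ and $k$. In the worst case over $k$ it is $2^n e^{-n\,h(2-2/\rho)}$, where $h$ is the entropy function, and Santiago's instance is a hardest one. For $n\ge 3k$ and $\epsilon\le\epsilon_0$, the ratio $4/3-\epsilon$ can be reached in randomized polynomial time if and only if $\epsilon=O(\sqrt{(\log n)/k})$.
\end{abstract}

\section{Introduction}

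A set function $f:2^V\to\R$ is \emph{submodular} if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq V$. It is \emph{monotone} if adding elements to a set never lowers its value. We work in the \emph{value oracle} model, where an algorithm learns about $f$ only by asking for the values of sets of its choice. Running times count oracle calls and arithmetic operations. Throughout, $n=|V|$ and $2\le k\le n$. Our subject is the following problem.

\textsc{Monotone Submodular $k$-Multiway Partitioning}: for a non-negative monotone submodular function $f$, solve
$$(\mbox{\MSMP{}})\quad \min \sum_{i=1}^k f(S_i):\ S_1\uplus\cdots\uplus S_k=V \mbox{ and every } S_i \mbox{ is non-empty}.$$
An example is to divide the columns of a matrix into $k$ groups of least total rank.

Santiago \cite{San} proved that any constant ratio below $4/3$ requires exponentially many queries. Such a statement can be improved in two ways: by raising the ratio, or by raising the number of queries. The first way is closed, because Chandrasekaran and Wang \cite{CW} gave a polynomial time $4/3$-approximation.

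The goal of this work is to understand the second. The hard instance in \cite{San} is very simple: a uniform matroid in which one hidden set has low rank. One might expect many hidden sets, several layers of hiding, or elements of unequal value to force exponentially more queries. We show that for ratios near $4/3$ they do not. Once its parameters are tuned, a single hidden set is as hard as any monotone submodular function, up to a polynomial factor.

\subsection{Related work}

Zhao, Nagamochi and Ibaraki \cite{ZNI} obtained the ratio $2-2/k$ for \MSMP{} by greedy splitting. Versions with terminals and with matroid constraints are treated in \cite{BCJ,BCKS}.

\underline{For small fixed $k$}, exact polynomial time algorithms exist for arbitrary submodular functions. See Hirayama et al.\ \cite{HLMSX} for $k=4$ and Liu, Shi and Xu \cite{LSX} for $k=5$.

\underline{For general $k$}, the closest works are \cite{San} and \cite{CW}. The lower bound in \cite{San} takes $k=n/2+1$. It adapts a pair of functions of Svitkina and Fleischer \cite{SF}, following the indistinguishability method of Goemans et al.\ \cite{GHIM}. No exponent is stated there, but a Chernoff bound gives $e^{\Omega(\epsilon^2n)}$ queries for the ratio $4/3-\epsilon$. Chandrasekaran and Wang \cite{CW} analyze an algorithm of Narayanan, Roy and Patkar \cite{NRP}, which is based on the principal partition sequence \cite{Nar}, and prove the ratio $\frac43-\frac{4}{9n+3}$. We know of no published polynomial time algorithm with a better ratio.

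Trade-offs between effort and ratio have been studied for other problems. Examples are submodular maximization \cite{NW} and graph $k$-cut \cite{XCY}. Esmer et al.\ \cite{EKMNS} determine optimal bases of exponents for approximate subset minimization in a different oracle model.

\subsection{Our contributions}

Let $h(z)=-z\ln z-(1-z)\ln(1-z)$. For a ratio $\rho\in(1,4/3]$ we always write
$$\delta=1-1/\rho\in(0,1/4]\qquad\mbox{and}\qquad \epsilon=4/3-\rho .$$
For $\theta\in(0,1)$ with $\theta(1-\theta)\ge\delta$ define
$$I(\theta,\delta)=h(\theta)-\theta\,h\Big(\frac{\delta}{\theta}\Big)-(1-\theta)\,h\Big(\frac{\delta}{1-\theta}\Big).$$
This is the mutual information of two bits that each have mean $\theta$ and that differ with probability $2\delta$. It vanishes when $\theta(1-\theta)=\delta$, and we set $I(\theta,\delta)=0$ when $\theta(1-\theta)<\delta$. The exponent in our results is
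$$\Lambda=\Lambda(n,k,\rho)=\max\Big\{(q+r)\,I\Big(\frac{q}{q+r},\delta\Big):\ q\in[k-1],\ r\in[n-k+1]\Big\}.$$
Let $Q(n,k,\rho)$ be the least worst-case number of queries of a randomized algorithm that, on every instance of \MSMP{} with these $n$ and $k$, returns a $\rho$-approximate partition with probability at least $2/3$.

Our first result frees the parameters of the construction in \cite{San} and computes the bound that results.

\begin{theorem}\label{thm:lower}
For all $2\le k\le n$ and $\rho\in(1,4/3]$,
$$Q(n,k,\rho)\ \ge\ \frac{2\,e^{\Lambda}}{3(n+1)^2}-k .$$
This holds even if $f$ is promised to be the rank function of a matroid.
\end{theorem}

Our main result is that, on an interval of ratios, no other construction does better.

\begin{theorem}\label{thm:upper}
There is an absolute constant $\epsilon_0\in(0,1/100]$ and a randomized algorithm with the following property. Given any instance of \MSMP{} and any $\rho\in[4/3-\epsilon_0,4/3]$, it runs in time $e^{\Lambda}n^{O(1)}$ and returns a $\rho$-approximation with probability at least $1-e^{-n}$. The polynomial factor does not depend on $k$ or $\rho$.
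\end{theorem}

The constant $\epsilon_0$ given by our proof is small, and we have not computed it. For ratios below $4/3-\epsilon_0$ we prove only the lower bound.

Evaluating $\Lambda$ gives the exact base of the exponential, both as a function of $n$ and as a function of $k$. The calculations for the next two corollaries are in Appendix~\ref{app:exponent}.

\begin{corollary}\label{cor:base}
Let $0<\epsilon\le\epsilon_0$, and put $b(\rho)=\ln2-h(2\delta)$ and $c(\rho)=\max_\theta I(\theta,\delta)/\theta$. Then
\begin{align*}
\max_k\ \ln\big(n+Q(n,k,\rho)\big)&=b(\rho)\,n+O(\log n),\\
\ln\big(n+Q(n,k,\rho)\big)&=c(\rho)\,k+O(\log n)\qquad\mbox{whenever } n\ge3k .
\end{align*}
Moreover $b(\rho)=\frac{81}{32}\epsilon^2+O(\epsilon^3)$, $c(\rho)=\frac{81}{16}\epsilon^2+O(\epsilon^3)$, and $c(\rho)>2b(\rho)$.
\end{corollary}

The exponent $b(\rho)n$ comes from $q=r=n/2$, which is the balanced instance of \cite{San}. Thus that instance is optimal in terms of $n$. In terms of $k$ its exponent is about $2b(\rho)k$, so an unbalanced instance is exponentially harder.

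Since $\epsilon$ may depend on $n$ and $k$, we also learn how far below $4/3$ one can go in polynomial time.

\begin{corollary}\label{cor:poly}
Consider any family of triples $(n,k,\epsilon)$ with $0<\epsilon\le\epsilon_0$. If
$$\epsilon^2\cdot\min\{k-1,\,n-k+1\}=O(\log n),$$
then \MSMP{} has a randomized polynomial time $(4/3-\epsilon)$-approximation on this family. Otherwise no polynomial number of queries suffices.
\end{corollary}

Table~\ref{table:results} sets these bounds beside the earlier ones.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
 & Ratio in & \multicolumn{2}{c|}{Queries for $4/3-\epsilon$, $\epsilon\le\epsilon_0$, worst $k$}\\ \cline{3-4}
 & polynomial time & Lower bound & Upper bound\\ \hline
Known & $\frac43-\frac4{9n+3}$ \cite{CW} & $e^{\Omega(\epsilon^2n)}$ \cite{San} & $2^n$ (trivial)\\ \hline
This paper & $\frac43-\min\big\{\epsilon_0,\sqrt{(\ln n)/k}\big\}$ & $e^{b(\rho)n}$ & $e^{b(\rho)n}$\\ \hline
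\end{tabular}
\caption{Bounds for \MSMP{}. Query counts omit polynomial factors, and our algorithm is randomized.}
\label{table:results}
\end{table}

\section{A lower bound in the value oracle model}\label{sec:lower}

This section proves Theorem~\ref{thm:lower} by the method of \cite{GHIM,SF,San}. Here and later we use the standard estimate
\begin{equation}\label{eq:binom}
\frac{e^{N h(j/N)}}{N+1}\le\binom Nj\le e^{N h(j/N)}.
\end{equation}

There is nothing to prove if $\Lambda=0$. Otherwise let $q$ and $r$ attain the maximum in $\Lambda$, and set $N=q+r$, $\theta=q/N$ and $D=\lfloor\delta N\rfloor+1$. Then $\theta(1-\theta)>\delta$, so $D\le\min\{q,r\}$. Let $V_0$ have $N$ elements, and let $B$ be a uniformly random $r$-subset of $V_0$. For $S\subseteq V_0$ define
$$f_0(S)=\min\{|S|,r\}\qquad\mbox{and}\qquad f_B(S)=\min\big\{|S|,\ r,\ r-D+|S\setminus B|\big\}.$$
Both are matroid rank functions. Indeed, $f_B$ is the truncation to rank $r$ of the direct sum of a uniform matroid of rank $r-D$ on $B$ and a free matroid on $V_0\setminus B$. We extend both matroids to $n$ elements by adding $k-1-q$ loops and $n-k+1-r$ parallel copies of one fixed element.

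\begin{claim}\label{cl:gap}
Every $k$-partition costs at least $N$ under $f_0$, while the optimum under $f_B$ is less than $N/\rho$.
\end{claim}
\begin{proof}
At least $q+1$ parts of a $k$-partition contain a non-loop. If one of them has $f_0$-value $r$, the total is at least $r+q=N$. If none does, each part $S$ has $f_0(S)\ge|S\cap V_0|$, and the total is again at least $N$.

For $f_B$, take $B$ as one part, give each loop and each element of $V_0\setminus B$ its own part, and keep the copies with their original. The cost is at most $r-D+q<(1-\delta)N=N/\rho$.
\end{proof}

\begin{claim}\label{cl:hide}
For every fixed set $S$ we have $\Pr_B[f_B(S)\ne f_0(S)]\le(n+1)^2e^{-\Lambda}$.
\end{claim}
\begin{proof}
After deleting loops and replacing copies by their original, we may assume $S\subseteq V_0$. For $|S|\le r$ the two values differ exactly when $|S\cap B|>r-D$. For $|S|\ge r$ they differ exactly when $|S\setminus B|<D$. So the probability is largest when $|S|=r$, and by \eqref{eq:binom} it is then
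$$\sum_{j=0}^{\lfloor\delta N\rfloor}\binom rj\binom qj\Big/\binom Nq\ \le\ (N+1)\sum_{j=0}^{\lfloor\delta N\rfloor}e^{-N I(\theta,j/N)}.$$
On $[0,\theta(1-\theta)]$ the function $I(\theta,\cdot)$ is convex and non-negative, and it vanishes at the right endpoint. Hence it is non-increasing, and every term of the last sum is at most $e^{-NI(\theta,\delta)}=e^{-\Lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take an algorithm with $Q$ queries, and let it also query the $k$ parts of its output. Fix its random bits and run it on $f_0$. If $f_B$ agrees with $f_0$ on these $Q+k$ sets, then on $f_B$ the algorithm returns the same partition, at the same cost. By Claim~\ref{cl:gap} this is not a $\rho$-approximation. By Claim~\ref{cl:hide}, the success probability over $B$ and the random bits is therefore at most $(Q+k)(n+1)^2e^{-\Lambda}$. It must be at least $2/3$.
\end{proof}

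\section{From the principal partition to a matching algorithm}\label{sec:upper}

This section proves Theorem~\ref{thm:upper}. We first turn the $4/3$ analysis of \cite{CW} into an identity with two error terms. One, called $\sigma$, is the distance from the optimum to its Lagrangian lower bound. The other, called $\ell$, measures how far the instance is from looking like the uniform matroid. If the algorithm misses the ratio $\rho$, then $\sigma+\ell/2$ is below a certain threshold.

The algorithm compares a submodular function with random linear functions and accumulates the sets on which the comparison fails. This idea comes from the sparsest cut and balanced cut algorithms of Svitkina and Fleischer \cite{SF}. To get the exact exponent we cannot afford to discard the accumulated sets. We only lower their coefficients, by a total amount proportional to the gain they provide. When no comparison fails any more, the linear functions certify that $\sigma$ is essentially at the threshold. Irregularities of the instance weaken this certificate by only $O(\epsilon\ell+\sqrt\ell)$, and this leads to a contradiction.

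\subsection{The principal partition and three kinds of candidates}

We set $f(\emptyset)=0$, which preserves monotonicity, submodularity and the objective. In particular $f$ is subadditive. For a partition $\cP$ we write $f(\cP)=\sum_{S\in\cP}f(S)$, and for a vector $x$ we write $x(S)=\sum_{i\in S}x_i$. We use strongly polynomial submodular minimization \cite{Sch} and the following result.

\begin{theorem}[{\cite{Nar,NRP}; see \cite[Theorem 2.1 and Lemma 3.1]{CW}}]\label{thm:pps}
For a submodular function $f$ one can find in polynomial time either an optimal $k$-partition, or a number $\mu$ and partitions $\cP^-,\cP^+$ of $V$ with these properties: both minimize $f(\cP)-\mu|\cP|$ over all partitions of $V$, they satisfy $|\cP^-|<k<|\cP^+|$, and $\cP^+$ is obtained by splitting a single part of $\cP^-$.
\end{theorem}

We may assume that the second case occurs. Subadditivity gives $\mu\ge0$. If $\mu=0$, merging parts of $\cP^+$ gives an optimal $k$-partition. So we scale $f$ to have $\mu=1$.

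We call the parts of $\cP^+$ \emph{blocks}, and we identify a set of blocks with its union when applying $f$. Let $w_i$ be the value of block $i$. Let $H$ be the set of blocks into which the one part of $\cP^-$ is split. Put
$$m=|H|,\quad a=|\cP^-|,\quad q=k-a,\quad \theta=\frac qm,\quad F=f(\cP^-),\quad F_0=F-f(H),\quad W=w(H).$$
Then $1\le q\le k-1$ and $2\le m-q=|\cP^+|-k+1\le n-k+1$. Hence $3\le m\le n$ and
\begin{equation}\label{eq:budget}
m\,I(\theta,\delta)\le\Lambda .
\end{equation}
Also $f(\cP^+)=F_0+W=F+m-1$. Define
$$\slack(\cP)=\big(f(\cP)-|\cP|\big)-\big(f(\cP^+)-|\cP^+|\big)\ \ge0 .$$
If $\sigma$ is the slack of an optimal $k$-partition, then $\OPT=F+q+\sigma$.

For a set $X$ of blocks and for $T\subseteq H$, let
$$g(X)=f(X)-w(X)+|X|\qquad\mbox{and}\qquad g^*(T)=\frac{\theta}{1-\theta}\big(g(H\setminus T)-1\big).$$
Both functions are submodular. For $X\ne\emptyset$, merging the blocks of $X$ in $\cP^+$ gives a partition of slack $g(X)-1$. Therefore
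\begin{equation}\label{eq:g}
g(\emptyset)=0,\qquad g(\{i\})=g(H)=1,\qquad g(X)\ge1\ \mbox{ for } X\neq\emptyset .
\end{equation}
It follows that $g^*(\emptyset)=0$ and that $g^*(T)\ge0$ for $T\ne H$.

A $q$-subset $Z\subseteq H$ defines a $k$-partition, obtained from $\cP^+$ by merging the blocks of $H\setminus Z$. Its cost is $F_0+w(Z)+f(H\setminus Z)$. The algorithm considers three kinds of $k$-partitions.

\begin{itemize}
\item The \emph{merge candidate} of a set $A\subseteq H$ with $|A|\le m-q$ uses any $Z$ disjoint from $A$. By subadditivity its cost is at most
\begin{equation}\label{eq:merge}
F_0+W-w(A)+f(A)=F+m-1-\big(|A|-g(A)\big).
\end{equation}
\item The \emph{split candidate} of a set $T\subseteq H$ with $|T|\le q$ uses the set $Z$ formed by $T$ and the $q-|T|$ cheapest blocks of $H\setminus T$. By monotonicity its cost is at most
\begin{equation}\label{eq:split}
F_0+w(Z)+f(H\setminus T)=F+|T|+\frac{1-\theta}{\theta}\,g^*(T)+w(Z\setminus T).
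\end{equation}
\item The \emph{singleton candidate} starts from $\cP^-$. Order the elements of $V$ by their singleton values $s_1\le\cdots\le s_n$. While there are $j<k$ parts, two of the first $j+1$ elements share a part, and we move the earlier one to a new part. The final cost is at most
\begin{equation}\label{eq:single}
F+s_a+\cdots+s_{k-1}.
\end{equation}
\end{itemize}

\subsection{The algorithm}

The state of the algorithm consists of a number $\eta\in(0,1]$ and sets $A,T\subseteq H$ with $|A|\le m-q$ and $|T|\le q$. From the state we compute a vector $u\in\R_+^A$ such that
$$u(X)\le g(X)\ \mbox{ for all } X\subseteq A,\qquad u(A)=g(A).$$
To do so, apply the greedy algorithm \cite{Edm} to $X\mapsto\min\{g(Y):X\subseteq Y\subseteq A\}$. This function is monotone and submodular, and it is zero at $\emptyset$. In the same way we compute $v\in\R_+^T$ with $v(X)\le g^*(X)$ for $X\subseteq T$ and $v(T)=g^*(T)$. Extend $u$ and $v$ to $H$ by ones, and set
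$$x_i=\min\{1-\eta,\ u_i,\ v_i\}\qquad(i\in H).$$
For a $q$-subset $Z\subseteq H$, define the \emph{test vector} $y^Z\in\R^H$ by
$$y^Z_i=-\frac{1-\theta}{\theta}\,x_i\ \mbox{ for } i\in Z,\qquad y^Z_i=\gamma\,x_i\ \mbox{ for } i\notin Z,$$
where $\gamma$ is the largest number in $[0,1]$ for which $y^Z(H)\le0$. We call $Z$ \emph{violating} if $g(S)<y^Z(S)$ for some $S\subseteq H$. One submodular minimization decides this and finds such an $S$.

Let $K\ge2$ be an absolute integer constant, fixed at the end of the proof, and let
$$R=\big\lceil e^{mI(\theta,\delta)}\,n^{8K+18}\big\rceil .$$
The procedure is Algorithm~\ref{alg:main}. We call an iteration of its outer loop a \emph{run}, and an iteration of its inner loop a \emph{phase}.

\RestyleAlgo{algoruled}
\begin{algorithm}[ht]
\small
\DontPrintSemicolon
Record the singleton candidate.\;
\For{$\eta=1/m,\ 2/m,\ \ldots,\ 1$}{
 $A\leftarrow\emptyset$, $T\leftarrow\emptyset$.\;
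 \While{$|A|\le m-q$ and $|T|\le q$}{
  Record the merge candidate of $A$ and the split candidate of $T$.\;
  Compute $x$, and test $R$ independent uniformly random $q$-subsets $Z\subseteq H$.\;
  \If{none of them is violating}{end this run.\;}
  Take a tested $Z$ and a set $S\subseteq H$ with $g(S)<y^Z(S)$.\;
  \eIf{$|S|\le m-q$}{record the merge candidate of $S$, and set $A\leftarrow A\cup S$.\;}{record the split candidate of $H\setminus S$, and set $T\leftarrow T\cup(H\setminus S)$.\;}
 }
}
\KwOut{the cheapest recorded partition.}
\caption{\textsf{Approximating \MSMP{} below $4/3$}}
\label{alg:main}
\end{algorithm}

\begin{claim}\label{cl:progress}
A run has at most $m+1$ phases. In the run with parameter $\eta$, each set $X$ whose merge candidate is recorded satisfies $g(X)\le(1-\eta)|X|$. Each set $X$ whose split candidate is recorded satisfies $g^*(X)\le(1-\eta)|X|$.
\end{claim}
\begin{proof}
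Suppose $g(S)<y^Z(S)$. Then $g(S)<x(S)\le(1-\eta)|S|$. Since $g(A\cap S)\ge u(A\cap S)\ge x(A\cap S)$, submodularity gives
$$g(A\cup S)\le g(A)+g(S)-g(A\cap S)<g(A)+(1-\eta)|S\setminus A|.$$
So an update of $A$ preserves $g(A)\le(1-\eta)|A|$. Because the inequality is strict, it also enlarges $A$.

For $X=H\setminus S$ we use $y^Z(H)\le0$ to get
$$g^*(X)<\frac{\theta}{1-\theta}\,y^Z(S)\le-\frac{\theta}{1-\theta}\,y^Z(X)\le x(X).$$
The same argument now applies with $g^*,T,v,X$ in place of $g,A,u,S$. Finally, $|A|+|T|$ grows with each update and is at most $m$ at the start of a phase.
\end{proof}

By Claim~\ref{cl:progress} and \eqref{eq:budget}, the running time is $e^{\Lambda}n^{O(1)}$. Call a phase \emph{unlucky} if a random $Z$ is violating with probability at least $3n/R$, and yet none of the $R$ samples is. Given the past, a phase is unlucky with probability at most $e^{-3n}$. There are at most $2n^2$ phases, so with probability at least $1-e^{-n}$ none is unlucky.

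\subsection{The structure of an instance on which the algorithm fails}

Let $\ALG$ be the cost of the output. \emph{For the rest of Section~\ref{sec:upper} we fix an execution with no unlucky phase and assume that $\ALG>\rho\cdot\OPT$.} We will reach a contradiction.

All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ below are absolute, and do not depend on $K$ or $\epsilon_0$. We choose $K$ first, and then take $\epsilon_0\le1/100$ small enough in terms of $K$ and these constants.

Let $W_q\le\theta W$ be the total value of the $q$ cheapest blocks of $H$. The candidates of the empty set give $\ALG\le F+W_q$ and $\ALG\le F+m-1$. Hence
$$D_1:=F+\theta W-\ALG\ge0\qquad\mbox{and}\qquad D_2:=F+m-\ALG\ge1 .$$
Define
$$\ell=\theta(1-\theta)(F_0+1)+(1-\theta)D_1+\theta^2D_2\qquad\mbox{and}\qquad\beta=1-\frac{\delta}{\theta(1-\theta)}.$$

\begin{claim}\label{cl:identity}
We have $\theta\in[0.4,0.6]$ and $0<\beta\le5\epsilon$. We also have $1+F_0+D_1+D_2=O(\ell)$, $W=m/\theta+O(\ell)$, and
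\begin{equation}\label{eq:fail}
\sigma+\ell/2<\beta(m-q).
\end{equation}
In particular $\ell=O(\epsilon m)$ and $m=\Omega(1/\epsilon)$.
\end{claim}
\begin{proof}
The definitions give $W=(m+D_1-D_2)/\theta$ and $\ALG=F_0+1+W-D_2$. Substituting these,
$$\theta(1-\theta)\ALG-\ell=(1-\theta)m-D_2=\ALG-F-q .$$
That is, $\ALG-\OPT=\theta(1-\theta)\ALG-\ell-\sigma$. Our assumption says $\ALG-\OPT>\delta\cdot\ALG$. With $\Delta=\theta(1-\theta)-\delta$ we obtain
$$\ell+\sigma<\Delta\cdot\ALG .$$
Thus $\Delta>0$. Now $\Delta+(\theta-\frac12)^2=\frac14-\delta=\frac{3\epsilon}{4\rho}\le\epsilon$, which gives the bounds on $\theta$ and on $\beta=\Delta/(\theta(1-\theta))$.

All three coefficients in $\ell$ are therefore at least $0.16$. So $1+F_0+D_1+D_2=O(\ell)$, and both $W$ and $\ALG$ equal $m/\theta+O(\ell)$. Hence $\ell+\sigma<\Delta m/\theta+O(\epsilon\ell)$. Since $\Delta m/\theta=\beta(m-q)$, this implies \eqref{eq:fail} for small $\epsilon_0$.
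\end{proof}

The next claim finds a phase in which $x$ is close to the all-ones vector and almost no set is violating.

\begin{claim}\label{cl:capacity}
In some phase, a random $Z$ is violating with probability less than $3n/R$, and the numbers $d_i=1-x_i\in[0,1]$ satisfy $d(H)=O(\ell)$.
\end{claim}
\begin{proof}
We first show that the blocks of $H$ have nearly equal values. Let $\omega$ be the $q$-th smallest of these values. Put $\Sigma_-=\sum_{i\in H}(\omega-w_i)^+$ and $\Sigma_+=\sum_{i\in H}(w_i-\omega)^+$. Then $W_q=q\omega-\Sigma_-$ and $W=m\omega-\Sigma_-+\Sigma_+$, so
$$(1-\theta)\Sigma_-+\theta\,\Sigma_+=\theta W-W_q\le D_1 .$$
Together with $W=m/\theta+O(\ell)$, this yields
\begin{equation}\label{eq:weights}
\omega=1/\theta+O(\ell/m)\qquad\mbox{and}\qquad\sum_{i\in H}|w_i-1/\theta|=O(\ell).
\end{equation}

Every recorded partition costs at least $\ALG=F+m-D_2$. If the merge candidate of $X$ is recorded, \eqref{eq:merge} gives $|X|-g(X)\le D_2$. For the split candidate of $X$ we have $w(Z\setminus X)\le(q-|X|)\omega$. By \eqref{eq:split} and \eqref{eq:weights} it costs at most
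$$F+m-\frac{1-\theta}{\theta}\big(|X|-g^*(X)\big)+O(\ell).$$
So there is an absolute constant $K_0>0$ such that $|X|-g(X)\le K_0\ell$ for all recorded merge candidates and $|X|-g^*(X)\le K_0\ell$ for all recorded split candidates.

Consider the run with $\eta=\lceil10K_0\ell\rceil/m$, which exists because $\ell=O(\epsilon m)$. By Claim~\ref{cl:progress}, every set $X$ whose candidate is recorded in this run has $\eta|X|\le K_0\ell$, and so $|X|\le m/10$. An update takes the union of two such sets, which has size at most $m/5\le\min\{q,m-q\}$. Hence the condition of the inner loop never fails, and the run ends with a phase that finds no violating set. That phase is not unlucky, which gives the probability bound.

In that phase $u_i\le g(\{i\})=1$ for $i\in A$. For $i\in T$, monotonicity of $f$ gives
$$v_i\le g^*(\{i\})\le\frac{\theta}{1-\theta}(w_i-1)=1+\frac{\theta}{1-\theta}\Big(w_i-\frac1\theta\Big).$$
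So $\sum_i(v_i-1)^+=O(\ell)$ by \eqref{eq:weights}. Since $d_i\le\eta+(1-u_i)+(1-v_i)^+$, we conclude that
\[
d(H)\le\eta m+\big(|A|-g(A)\big)+\big(|T|-g^*(T)\big)+\sum_i(v_i-1)^+=O(\ell).\qedhere
\]
\end{proof}

An optimal partition need not respect the blocks. We now replace it by a partition of $H$. The number of parts may change, but only by an amount that is paid for by $\ell$ or by a drop in slack.

\begin{claim}\label{cl:uncross}
There is a partition $\cC$ of $H$ for which $\sigma':=\sum_{C\in\cC}(g(C)-1)$ is at most $\sigma$, and $|\cC|=q+O(\ell')$, where $\ell':=\ell+\sigma-\sigma'$.
\end{claim}
\begin{proof}
We begin with a standard uncrossing (compare \cite{Nar} and \cite[Lemma 2.2]{LSX}). Let $\cJ$ be an optimal $k$-partition and let $\cM$ be empty. Process each block $X$ of $\cP^+$ in turn, as follows. If $Y_1,\ldots,Y_p$ are the current parts of $\cJ$ that meet $X$, replace them by their union, and add the sets $X\cap Y_1,\ldots,X\cap Y_p$ to $\cM$. Applying submodularity $p$ times,
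$$f(X)+\sum_{j}f(Y_j)\ \ge\ f\Big(\bigcup_jY_j\Big)+\sum_jf(X\cap Y_j),$$
and each side has $p+1$ terms. At the end, $\cJ$ is a coarsening of $\cP^+$ and $\cM$ is a refinement of $\cP^+$. For some integer $\nu\ge0$ we have
$$|\cJ|=k-\nu,\qquad|\cM|=|\cP^+|+\nu,\qquad\slack(\cJ)+\slack(\cM)\le\sigma .$$

We bound $\nu$ using the singleton candidate. By \eqref{eq:single}, the $q$ numbers $s_a,\ldots,s_{k-1}$ have average at least $(\ALG-F)/q=1/\theta-D_2/q$. This is at least $3/2$ for small $\epsilon_0$. By monotonicity $f(\cM)\ge s_a+\cdots+s_{|\cM|}$. This sum has $m+\nu\ge q$ non-decreasing terms, so
$$f(\cM)\ge(m+\nu)(1/\theta-D_2/q)\ge m/\theta+3\nu/2-O(\ell).$$
As $f(\cP^+)=F_0+W=m/\theta+O(\ell)$, we get $\slack(\cM)\ge\nu/2-O(\ell)$.

View the parts of $\cJ$ as sets of blocks, and let $\cC$ consist of their non-empty intersections with $H$. For $X\in\cJ$, \eqref{eq:g} gives $g(X\cap H)\le g(X)+g(H)-g(X\cup H)\le g(X)$. Hence
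$$\sigma'\le\sum_{X\in\cJ}(g(X)-1)=\slack(\cJ)\le\sigma .$$
It follows that $\slack(\cM)\le\sigma-\sigma'$, and so $\nu=O(\ell')$. Now
$$m-|\cC|=\sum_{C\in\cC}(|C|-1)\le\sum_{X\in\cJ}(|X|-1)=|\cP^+|-|\cJ|=m-1-q+\nu,$$
which shows $|\cC|\ge q-O(\ell')$. For the other direction, monotonicity gives
$$\sigma'=f(\cC)-W+m-|\cC|\le f(\cJ)-W+m-|\cC|.$$
Here $f(\cJ)=F_0+W-(m-1-q+\nu)+\slack(\cJ)$. Therefore $|\cC|\le q+1+F_0+\sigma-\sigma'\le q+O(\ell')$.
\end{proof}

In the notation of Claim~\ref{cl:uncross}, inequality \eqref{eq:fail} implies
\begin{equation}\label{eq:fail2}
\sigma'+\ell'/2<\beta(m-q),\qquad\mbox{and so}\qquad\ell\le\ell'=O(\epsilon m).
\end{equation}

\subsection{The test vectors bound the optimum from below}

Fix the phase given by Claim~\ref{cl:capacity}, and let $\tau(t)=\min\{t,\frac{1-\theta}{\theta}(m-t)\}$. The two expressions in this minimum agree at $t=m-q$. The next claim is the only place where the value of $R$ matters.

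\begin{claim}\label{cl:certificate}
Let $C\subseteq H$ have size $t$, where $2\le t\le2m/3$, and suppose $d(C)\le t/10$. Then
$$g(C)-1\ \ge\ \beta\tau(t)-\beta\,d(C)+\frac{\min\{K,t\}}{6}-O\Big(\frac tm\big(\epsilon\ell+\sqrt\ell\,\big)\Big).$$
\end{claim}
\begin{proof}
We look for a set $Z$ that is not violating and that has unusually few blocks in $C$.

\emph{Step 1: the probability of a small intersection.} Choose $B\subseteq H$ of size $m-q$ with $B\supseteq C$ or $B\subseteq C$. Define
$$p_i=\frac{\delta}{1-\theta}=\theta-\theta\beta\ \mbox{ for } i\in B,\qquad p_i=1-\frac\delta\theta=\theta+(1-\theta)\beta\ \mbox{ for } i\in H\setminus B .$$
Direct computation gives
$$p(H)=q,\qquad p(C)=\theta\big(t-\beta\tau(t)\big),\qquad\sum_{i\in H}h(p_i)=m\,h(\theta)-m\,I(\theta,\delta).$$
Let $j=\max\{0,\lfloor p(C)\rfloor-K\}$, and let $\mathcal E$ be the event $|Z\cap C|=j$. This event is possible. Indeed, $j\le\min\{t,q\}$ and $q-j\le0.7(m-t)+K+1\le m-t$, because $m-t\ge m/3=\Omega(1/\epsilon)$.

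Put $\Phi(z)=t\,h(z/t)+(m-t)\,h\big((q-z)/(m-t)\big)$. By \eqref{eq:binom},
$$\Pr[\mathcal E]=\binom tj\binom{m-t}{q-j}\Big/\binom mq\ \ge\ (m+1)^{-2}\,e^{\Phi(j)-m h(\theta)}.$$
Concavity of $h$ gives $\Phi(p(C))\ge\sum_ih(p_i)$. Up to an additive constant, $-\Phi(z)$ is a sum of four terms $s\ln s$, where each $s\in[0,m]$ is affine in $z$ with slope $\pm1$. Each term changes by at most $1+\ln m\le2\ln n$ when $z$ moves by at most one. As $|j-p(C)|\le K+1$ and $(m+1)^2\le n^3$, we obtain
\begin{equation}\label{eq:prob}
\Pr[\mathcal E]\ge e^{-mI(\theta,\delta)}\,n^{-8K-11}.
\end{equation}

\emph{Step 2: the mean of $y^Z(C)$ given $\mathcal E$.} All expectations below are conditioned on $\mathcal E$. Let $\xi_i=1-\mathbf 1[i\in Z]/\theta$. Then $\xi(H)=0$, and $\xi(C)$ equals the constant $\psi:=t-j/\theta$. If $j=0$ then $\psi=t$, and otherwise $\psi\ge\beta\tau(t)+K$. Since $\beta\tau(t)\le t/10$, in both cases
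\begin{equation}\label{eq:psi}
\psi\ge\beta\tau(t)+0.9\min\{K,t\}.
\end{equation}
By symmetry, $\E\,\xi_i=\psi/t$ for $i\in C$ and $\E\,\xi_i=-\psi/(m-t)$ for $i\notin C$.

Let $\tilde y_i=x_i\xi_i$. This is the test vector before its positive entries are scaled by $\gamma$. We have $\E\,\tilde y(C)=\psi(1-d(C)/t)$. The total $\tilde y(H)=-\sum_id_i\xi_i$ has mean at most $d(H)\psi/(m-t)=O(\ell\psi/m)$.

Given $\mathcal E$, the sets $Z\cap C$ and $Z\setminus C$ are independent uniform subsets of fixed sizes. So the $\xi_i$ are pairwise non-positively correlated, and $\tilde y(H)$ has variance at most $\theta^{-2}\sum_id_i^2=O(\ell)$. Therefore
$$\E\big[\tilde y(H)^+\big]=O\big(\ell\psi/m+\sqrt\ell\,\big).$$
Since $x(H\setminus Z)\ge m-q-d(H)\ge m/3$, we have $1-\gamma=\tilde y(H)^+/x(H\setminus Z)\le3\,\tilde y(H)^+/m$. Also $y^Z(C)\ge\tilde y(C)-(1-\gamma)t$. Taking expectations,
\begin{equation}\label{eq:mean}
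\E\,y^Z(C)\ \ge\ \psi\Big(1-\frac{d(C)}t-O\Big(\frac\ell m\Big)\Big)-O\Big(\frac{t\sqrt\ell}{m}\Big).
\end{equation}

\emph{Step 3: choosing $Z$.} We always have $|y^Z(C)|\le2m$. So, given $\mathcal E$, the inequality $y^Z(C)\ge\E\,y^Z(C)-0.1$ holds with probability at least $1/(40m+1)\ge n^{-5}$. By \eqref{eq:prob}, a uniformly random $Z$ satisfies it with probability at least $e^{-mI(\theta,\delta)}n^{-8K-16}\ge3n/R$. By Claim~\ref{cl:capacity}, one such $Z$ is not violating. Hence
$$g(C)\ge\E\,y^Z(C)-0.1 .$$
The factor multiplying $\psi$ in \eqref{eq:mean} is at least $0.8$ for small $\epsilon_0$. Using \eqref{eq:psi}, $\tau(t)\le t$ and $\beta\le5\epsilon$, we get
$$g(C)-1\ge\beta\tau(t)-\beta\,d(C)+0.72\min\{K,t\}-1.1-O\Big(\frac tm\big(\epsilon\ell+\sqrt\ell\,\big)\Big).$$
The claim follows because $0.72z-1.1\ge z/6$ for $z\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
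The running time and the probability of an unlucky phase were bounded after Claim~\ref{cl:progress}. It remains to contradict \eqref{eq:fail2}.

Call a part $C\in\cC$ \emph{good} if $|C|\ge2$ and $d(C)\le|C|/10$. The parts of size at least two contain at least $m-|\cC|$ blocks in total. The parts with $d(C)>|C|/10$ contain at most $10\,d(H)=O(\ell)$ blocks. By Claim~\ref{cl:uncross},
$$\sum_{C\ \mathrm{good}}|C|\ \ge\ m-q-O(\ell').$$
For small $\epsilon_0$ this is at least $K$, and so $\sum_{C\ \mathrm{good}}\min\{K,|C|\}\ge K$.

Every part has size at most $m-|\cC|+1\le m-q+O(\ell')\le2m/3$, and at most two parts are larger than $m-q$. Since $\tau(t)=t-(t-m+q)^+/\theta$, we also have
$$\sum_{C\ \mathrm{good}}\tau(|C|)\ \ge\ m-q-O(\ell').$$

Now sum Claim~\ref{cl:certificate} over the good parts, and use $g(C)\ge1$ for the others. For absolute constants $K_1,K_2>0$ that do not depend on $K$, we obtain
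$$\sigma'\ \ge\ \beta(m-q)-K_1\epsilon\,\ell'-K_2\sqrt\ell+K/6 .$$
We have $K_2\sqrt\ell\le\ell'/4+K_2^2$. Fix $K=\max\{2,\lceil6K_2^2\rceil\}$, and require $\epsilon_0\le1/(4K_1)$ in addition to the earlier conditions. Then $\sigma'\ge\beta(m-q)-\ell'/2$, which contradicts \eqref{eq:fail2}. So $\ALG\le\rho\cdot\OPT$ whenever no phase is unlucky.
\end{proof}

\section{Conclusion and open problems}

For ratios in a fixed interval ending at $4/3$, we determined the randomized query complexity of \MSMP{} up to polynomial factors, and matched it in running time. In this range, a uniform matroid with one hidden set of low rank is a hardest instance.

The main open question is whether Theorem~\ref{thm:lower} is tight for all $\rho\in(1,4/3)$. Our proof needs the loss $O(\epsilon\ell')$ in the certificate to be smaller than the term $\ell'/2$ in \eqref{eq:fail2}. For smaller ratios this comparison may fail, and a different family of instances could be harder. It is also open whether a deterministic algorithm can achieve the exponent $\Lambda$.

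\appendix

\section{Evaluating the exponent}\label{app:exponent}

Let $0<\epsilon\le\epsilon_0$. Theorems~\ref{thm:lower} and~\ref{thm:upper} give
\begin{equation}\label{eq:tight}
\ln\big(n+Q(n,k,\rho)\big)=\Lambda(n,k,\rho)+O(\log n),
\end{equation}
so both corollaries reduce to estimates of $\Lambda$. Put $\zeta=\frac14-\delta=\frac{3\epsilon}{4\rho}=\frac9{16}\epsilon+O(\epsilon^2)$. The function $I(\theta,\delta)$ is non-zero only when $(\theta-\frac12)^2<\zeta$, which forces $\theta\in[0.4,0.6]$. Where it is non-zero,
$$\frac{\partial I}{\partial\theta}=\ln\frac{(1-\theta)^2(\theta-\delta)}{\theta^2(1-\theta-\delta)} .$$
This derivative is bounded, so $I$ is Lipschitz in $\theta$ with an absolute constant. The numerator minus the denominator equals $(1-2\theta)(\theta(1-\theta)-\delta)$. Hence $I$ is largest at $\theta=1/2$, where its derivative is zero and its value is $b(\rho)=\ln2-h(2\delta)$.

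\begin{proof}[Proof of Corollary~\ref{cor:base}]
Since $q+r\le n$ in the definition of $\Lambda$, we have $\Lambda\le b(\rho)n$. For $k=\lfloor n/2\rfloor+1$, the choice $q=r=\lfloor n/2\rfloor$ gives $\Lambda\ge b(\rho)(n-1)$. With \eqref{eq:tight} this proves the first formula.

Each term in the definition of $\Lambda$ equals $q\,I(\theta,\delta)/\theta$ with $\theta=q/(q+r)$, so $\Lambda\le c(\rho)k$. Now let $n\ge3k$ and let $\theta^*\in[0.4,0.6]$ attain $c(\rho)$. Take $q=k-1$, $N=\lceil q/\theta^*\rceil\le n$ and $r=N-q$. Then $|q/N-\theta^*|\le1/N$, and so $\Lambda\ge N I(\theta^*,\delta)-O(1)\ge c(\rho)k-O(1)$. This proves the second formula.

The derivative of $I/\theta$ at $\theta=1/2$ is $-4b(\rho)<0$, so $c(\rho)>2b(\rho)$.

For the expansions, write $\theta=\frac12+z$ and $\Delta=\theta(1-\theta)-\delta=\zeta-z^2\ge0$. Then
$$I(\theta,\delta)=h(\theta)-\theta\,h\Big(\theta+\frac\Delta\theta\Big)-(1-\theta)\,h\Big(\theta-\frac{\Delta}{1-\theta}\Big)=\frac{\Delta^2}{2\theta^2(1-\theta)^2}+O(\Delta^3)$$
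by Taylor's theorem. At $z=0$ this gives $b(\rho)=8\zeta^2+O(\zeta^3)$. For general $z$, we use $\Delta^2\le\zeta^2(1-z^2/\zeta)$ to get
$$\frac{I(\theta,\delta)}{\theta}\le16\zeta^2\Big(1-\frac{z^2}{\zeta}+O(|z|)\Big)+O(\zeta^3)\le16\zeta^2+O(\zeta^3).$$
Together with $c(\rho)>2b(\rho)$, this shows $c(\rho)=16\zeta^2+O(\zeta^3)$. Substituting $\zeta=\frac9{16}\epsilon+O(\epsilon^2)$ gives the stated expansions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Let $\kappa=\min\{k-1,n-k+1\}$. The choice $q=r=\kappa$ gives $\Lambda\ge2\kappa\,b(\rho)$. Every non-zero term in the definition of $\Lambda$ has $q+r\le2.5\min\{q,r\}\le2.5\kappa$, so $\Lambda\le2.5\kappa\,b(\rho)$. Thus $\Lambda=\Theta(\epsilon^2\kappa)$, and the result follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}.
\end{proof}

\end{document}
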